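# Exactly Minimax Algorithms for Low-Rank Matrix Denoising

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-rank denoising asks for an estimate of a matrix $A$ of rank at most $r$ from $B=A+Z$. Error bounds that hold for every perturbation $Z$ are a basic tool in the analysis of spectral and iterative learning algorithms. Luo, Han and Zhang found the sharp constant in such a bound for the truncated SVD in the Schatten $q$-norm when $q\le 2$ or $q=\infty$, and left $2<q<\infty$ open. Their upper and lower bounds for the best possible estimator differ by a factor of at least three.

In this paper, we show that the sharp constant for the truncated SVD is $(2^q+1)^{1/q}$ for every $q$, and we then identify optimal estimators. When $\|Z\|_{\rm op}\le\lambda$, the positive-part Efron–Morris rule $\sigma\mapsto(\sigma-\lambda^2/\sigma)_+$ is exactly minimax among rank-$r$ estimators, with constant $2$, in all unitarily invariant norms simultaneously. No other singular value shrinker has this property. For $q\ge2$, we attain the constant $2$ without knowing the noise level. As an application, we obtain a low-rank gradient method that converges exponentially fast up to the identifiability threshold of a coherence condition.

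## 1 Introduction

Many learning algorithms replace a noisy matrix by a nearby matrix of low rank. Spectral clustering does this to a data or adjacency matrix [2, 15], and matrix completion does it to a rescaled matrix of observed entries [5, 11]. Projected gradient methods do it after every gradient step [9]. In the last case the perturbation depends on the unknown matrix and on all earlier iterates. One therefore wants guarantees that assume nothing about the perturbation except its size.

The standard guarantee concerns the rank-$r$ truncated SVD $\Pi_r$. If $B=A+Z$ and $\operatorname{rank}(A)\le r$, then $\|\Pi_r(B)-A\|_F^2\le 8r\|Z\|_{\rm op}^2$ (see, e.g., [2]). Luo, Han and Zhang [14] sharpened this and extended it to Schatten norms:

$$
\|\Pi_r(B)-A\|_{S_q}\le C_q\,\|\Pi_r(Z)\|_{S_q},\qquad
C_q=\begin{cases}(2^q+1)^{1/q}&1\le q\le2,\\ \sqrt5&2<q<\infty,\\ 2&q=\infty.\end{cases}\tag{1}
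$$

They showed that no constant below $(2^q+1)^{1/q}$ is possible for the truncated SVD. They also showed that no estimator achieves a constant below $2^{1/q-1}$.

This leaves two questions. What is the sharp constant in (1) for $2<q<\infty$? And how small can the error be made by a different estimator?

**Contributions.** We answer the first question completely. We answer the second in every unitarily invariant norm for rank-$r$ estimators when the noise is bounded in operator norm. For unrestricted estimators in high dimension, we answer it in every Schatten norm with $q<\infty$ under that noise model, and for $2\le q<\infty$ under the noise measure in (1).

- The sharp constant in (1) is $(2^q+1)^{1/q}$ for all $1\le q<\infty$ (Theorem 4.1).
- For noise of operator norm at most $\lambda$, the positive-part Efron–Morris estimator achieves the constant $2$ in every unitarily invariant norm (Theorem 3.1). In the nuclear norm, this improves the bound $3r\lambda$ given by (1) to $2r\lambda$.
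- The constant $2$ is optimal, and exactly one singular value shrinker attains it in the nuclear norm (Theorem 3.2).
- For $q\ge2$, a tuning-free estimator satisfies (1) with constant $2$. We also improve the constant in the soft thresholding oracle inequality of [11] from $(1+\sqrt2)^2$ to the sharp value $4$ (Theorem 4.2).
- Replacing the rank projection in gradient descent by the optimal estimator extends its range of exponential convergence to the identifiability threshold (Theorem 5.2).

### 1.1 Notations

Matrices are real and of size $m\times n$ unless stated otherwise. We put $d=\min(m,n)$ and assume $1\le r\le d$. The singular values of $X$ are $\sigma_1(X)\ge\sigma_2(X)\ge\cdots$, padded with zeros, and $\sigma(X)$ denotes this sequence. The Schatten norm $\|X\|_{S_q}$ is the $\ell_q$ norm of $\sigma(X)$. For $q=1,2,\infty$ we write $\|X\|_*$, $\|X\|_F$ and $\|X\|_{\rm op}$.

A norm $N$ is *unitarily invariant* if $N(X)$ depends only on $\sigma(X)$. We let $J_k$ be the $m\times n$ matrix whose first $k$ diagonal entries are one and whose other entries are zero. Ties in $\Pi_r$ are broken arbitrarily. For nonincreasing nonnegative sequences, $x\prec_w y$ means that $\sum_{i\le k}x_i\le\sum_{i\le k}y_i$ for every $k$.

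### 1.2 Model setup

We observe

$$
B=A+Z,\qquad \operatorname{rank}(A)\le r. \tag{2}
$$

The perturbation $Z$ is arbitrary and may depend on $A$. We assume no spectral gap and no incoherence. An *estimator* is any function of $B$, and a *rank-$r$ estimator* is one whose output always has rank at most $r$.

A function $h:[0,\infty)\to\mathbb R$ with $h(0)=0$ defines a *shrinker*, which maps $B=\sum_i\sigma_iu_iv_i^T$ to $h(B)=\sum_ih(\sigma_i)u_iv_i^T$. We use two shrinkers:

$$
\mathrm{EM}_\lambda(\sigma)=\begin{cases}\sigma-\lambda^2/\sigma&\sigma>\lambda,\\0&\sigma\le\lambda,\end{cases}
\qquad\qquad \mathrm{ST}_\tau(\sigma)=(\sigma-\tau)_+ . \tag{3}
$$

These are the positive-part Efron–Morris rule and soft thresholding.

### 1.3 Related works

The closest work is [14], described above. The study of thresholding under bounded adversarial noise goes back to Donoho [6], who treated vectors coordinate by coordinate. For matrices, the noise also rotates the singular vectors, so the error of a rank-$r$ estimator can have rank $2r$. Deterministic Frobenius norm bounds for singular value thresholding appear in [5, 11]. Our analysis of soft thresholding uses the monotonicity argument of [11] and the distance to a scaled subdifferential, as in [16].

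The rule $\mathrm{EM}_\lambda$ is not new. Efron and Morris [7] derived shrinkage of this form as an empirical Bayes procedure for Gaussian noise. Its scalar version is Breiman's nonnegative garrote [4], and it belongs to the family studied in [10]. For white noise independent of the signal, asymptotically optimal shrinkers are known, and they depend on the loss [8, 17]. Liu and Barber [13] find optimal thresholding rules for a different criterion, the objective value reached by iterative thresholding.

Our main finding is that *under adversarial noise, a single shrinker is optimal for all unitarily invariant losses, in finite dimensions*. To our knowledge, neither this fact nor the singular value inequality behind it was known.

## 2 Methods

### 2.1 Sketch of key idea

Take $\lambda=1$ and let $E=\mathrm{EM}_1(B)-A$. It is easy to see that $\operatorname{rank}(E)\le2r$ and $\|E\|_{\rm op}\le2$. This gives $\|E\|_*\le4r$, which is twice our target.

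The following family shows what a sharp argument must capture. For $b\ge1$, let

$$
B=\begin{bmatrix}b&0\\0&1/b\end{bmatrix},\qquad A=\begin{bmatrix}b&1\\1&1/b\end{bmatrix}. \tag{4}
$$

Here $A$ has rank one and $\|B-A\|_{\rm op}=1$. The singular values of $E$ are $1+1/b$ and $1-1/b$. The larger one can lie anywhere in $(1,2]$, but the smaller one always compensates for it.

We prove that such compensation always occurs. Precisely, for every $s\in(0,1)$,

$$
\#\{i:\sigma_i(E)>1+s\}+\#\{i:\sigma_i(E)>1-s\}\le2r. \tag{5}
$$

After passing to symmetric matrices, (5) bounds the number of eigenvalues of $E+sI$ outside $[-1,1]$. For a symmetric $X$, this number is the positive index of $X^2-I$, which is quadratic in $X$. We lift it to the positive index of a form $Q_X$ on a space of twice the dimension, where $Q_X$ is *affine* in $X$. The unknown matrix $A$ then contributes a separate term to the form. We cancel that term on a subspace of codimension at most $\operatorname{rank}(A)$. What remains involves only functions of $B$ and reduces to a scalar inequality.

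### 2.2 Algorithm

Both of our estimators require one SVD.

> **Algorithm 1: Minimax low-rank denoising**
>
> **Input:** $B\in\mathbb R^{m\times n}$, and either a noise level $\lambda>0$ or a rank bound $r$.
>
> 1. Compute an SVD $B=\sum_i\sigma_iu_iv_i^T$.
> 2. If $\lambda$ is given, set $\hat\sigma_i=\mathrm{EM}_\lambda(\sigma_i)$. (See Theorem 3.1.)
> 3. Otherwise, set $\hat\sigma_i=(\sigma_i-\sigma_{2r})_+$. (See Theorem 4.2.)
>
> **Output:** $\hat A=\sum_i\hat\sigma_iu_iv_i^T$.

The first branch does not need to know $r$, and the second does not need to know $\lambda$. Neither depends on the loss.

## 3 Minimax estimation guarantee

We now state our main result.

**Theorem 3.1** (Upper bound in all unitarily invariant norms). *Assume (2) with $\|Z\|_{\rm op}\le\lambda$, where $\lambda>0$. Let $\hat A=\mathrm{EM}_\lambda(B)$ and $E=\hat A-A$. Then $\operatorname{rank}(\hat A)\le r$ and*

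$$
\sigma_i(E)+\sigma_{2r+1-i}(E)\le2\lambda\qquad(1\le i\le r). \tag{6}
$$

*Consequently, $N(E)\le2\lambda\,N(J_r)$ for every unitarily invariant norm $N$. In particular, $\|E\|_{S_q}\le2\lambda r^{1/q}$ for $1\le q\le\infty$.*

Thus the error is never larger than that of missing a rank-$r$ signal whose singular values all equal $2\lambda$. The next result shows that this much error is unavoidable. For $d\ge2r$, define

$$
\alpha_1=1,\qquad \alpha_q=\Big(1+\big(\tfrac r{d-r}\big)^{1/(q-1)}\Big)^{-(q-1)/q}\quad(1<q<\infty).
$$

For each fixed $q<\infty$, we have $\alpha_q\to1$ as $d/r\to\infty$.

**Theorem 3.2** (Optimality and uniqueness). *Let $d\ge2r$ and $\lambda>0$.*

**(i)** *For every rank-$r$ estimator $\hat A$, there is an instance of (2) with $\|Z\|_{\rm op}=\lambda$ such that $N(\hat A-A)\ge2\lambda N(J_r)$ for every unitarily invariant norm $N$.*

**(ii)** *For every estimator $\hat A$ and every $1\le q<\infty$, there is an instance of (2) with $\sigma_1(Z)=\dots=\sigma_d(Z)=\lambda$ such that $\|\hat A-A\|_{S_q}\ge2\alpha_q\lambda r^{1/q}$.*

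**(iii)** *Let $d\ge3r$. If a shrinker $h$ satisfies $\|h(B)-A\|_*\le2r\lambda$ on every instance of (2) with $\|Z\|_{\rm op}\le\lambda$, then $h=\mathrm{EM}_\lambda$.*

Hence the minimax error of rank-$r$ estimators is exactly $2\lambda N(J_r)$. Allowing arbitrary estimators changes nothing in the nuclear norm, and changes nothing asymptotically in $S_q$ for $q<\infty$. For $q=\infty$ the rank restriction matters, since $B$ itself has error at most $\lambda$.

**Remark 3.3** (Hard and soft thresholding). The proof of (iii) shows that hard and soft thresholding at level $\lambda$ both have worst-case nuclear error at least $\sqrt5\,r\lambda$. For diagonal $A$ and $Z$, soft thresholding has nuclear error at most $2r\lambda$. Its suboptimality is therefore caused by the rotation of singular vectors.

The proof of Theorem 3.1 has two parts. In Appendix A, we prove a counting theorem for the eigenvalues of symmetric matrices. In Appendix B, we apply it to symmetric dilations to obtain (5) and (6).

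## 4 Estimation guarantee with unknown noise level

We next consider estimators that know only $r$, and we measure the noise by $\|\Pi_r(Z)\|_{S_q}$ as in (1). This quantity is at most $r^{1/q}\|Z\|_{\rm op}$ and can be much smaller. The first result closes the gap in (1).

**Theorem 4.1** (Sharp constant for the truncated SVD). *Assume (2). For every $1\le q<\infty$,*

$$
\|\Pi_r(B)-A\|_{S_q}\le(2^q+1)^{1/q}\,\|\Pi_r(Z)\|_{S_q}.
$$

*The constant cannot be lowered when $d\ge2r$.*

The case $q\le2$ and the lower bound are due to [14]. The proof for all $q$ is short: it bounds the largest $r$ singular values of the error and the remaining ones through two different decompositions.

The second result shows that shrinkage does strictly better than truncation.

**Theorem 4.2** (Sharp bounds for soft thresholding). *Let $B=A+Z$.*

**(i)** *If $\operatorname{rank}(A)\le r$ and $\tau=\sigma_{2r}(B)$, then for every $2\le q\le\infty$,*
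$$\|\mathrm{ST}_\tau(B)-A\|_{S_q}\le2\,\|\Pi_r(Z)\|_{S_q}.$$

**(ii)** *If $\operatorname{rank}(A)\le r$ and $\tau=\sigma_{r+1}(B)$, then $\mathrm{ST}_\tau(B)$ has rank at most $r$ and*
$$\|\mathrm{ST}_\tau(B)-A\|_F^2\le4r\|Z\|_{\rm op}^2 .$$

**(iii)** *For every matrix $A$, of any rank, and every $\lambda>0$,*
$$\max_{\|Z\|_{\rm op}\le\lambda}\|\mathrm{ST}_\lambda(A+Z)-A\|_F^2=\sum_i\min\{\sigma_i(A)^2,\,4\lambda^2\}.$$

Consider the minimax $S_q$ error over the class $\{\operatorname{rank}(A)\le r,\ \|\Pi_r(Z)\|_{S_q}\le\xi\}$ studied in [14]. For $2\le q<\infty$, part (i) and Theorem 3.2(ii) place it between $2\alpha_q\xi$ and $2\xi$. The best dimension-free constant is therefore exactly $2$, where the previous bounds were $2^{1/q-1}$ and $\sqrt5$. For $r=1$, Theorem 3.1 extends this conclusion to all $1\le q<\infty$.

Part (ii) lowers the factor $5r$ given by (1) to the optimal $4r$, using the same input and the same output rank as the truncated SVD. In part (iii), the oracle inequality of [11] gives the upper bound with $(1+\sqrt2)^2$ in place of $4$.

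In the nuclear norm, knowledge of the noise level is necessary for attaining the constant $2$.

**Proposition 4.3** (No exact adaptation in the nuclear norm). *No estimator on $5\times5$ matrices satisfies $\|\hat A(B)-A\|_*\le2\|B-A\|_{\rm op}$ for all $B$ and all $A$ of rank at most one.*

The proofs for this section are in Appendix C.

## 5 Application: Low-rank gradient descent

Suppose we seek a matrix $X^\star$ of rank at most $r$ using gradients of a loss $f$. A gradient step can be viewed as a perturbation of $X^\star$. One then multiplies the contraction factor of the gradient step by the expansion factor of the rank projection. This argument is used, for example, by Lee, Lyu and Yao [12] in the Frobenius norm. We apply it in the nuclear norm, under a matrix analogue of mutual coherence.

**Assumption 5.1** (Coherence). There are a stepsize $\eta>0$ and constants $\gamma>0$, $\nu\ge0$ such that $\eta\|\nabla f(X^\star)\|_{\rm op}\le\nu$ and, for all $X$ of rank at most $r$,

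$$
\|X-X^\star-\eta(\nabla f(X)-\nabla f(X^\star))\|_{\rm op}\le\gamma\|X-X^\star\|_*.
$$

Start from any $X_0$ of rank at most $r$ and any $D_0>0$ with $\|X_0-X^\star\|_*\le D_0$. Iterate

$$
\lambda_t=\gamma D_t+\nu,\qquad X_{t+1}=\mathrm{EM}_{\lambda_t}\big(X_t-\eta\nabla f(X_t)\big),\qquad D_{t+1}=2r\lambda_t. \tag{7}
$$

**Theorem 5.2** (Convergence up to the identifiability threshold).

**(i)** *Under Assumption 5.1 with $\gamma<1/(2r)$, all iterates of (7) have rank at most $r$, and*
$$\|X_t-X^\star\|_*\le(2r\gamma)^tD_0+\frac{2r\nu}{1-2r\gamma}.$$

**(ii)** *For each $\gamma\in(\frac1{3r},\frac1{2r})$, some strongly convex quadratic $f$ satisfies Assumption 5.1 with $\eta=1$ and $\nu=0$, while the map $X\mapsto\Pi_r(X-\nabla f(X))$ has a fixed point other than $X^\star$.*

**(iii)** *For $\gamma=\frac1{2r}$, $\eta=1$ and $\nu=0$, a single convex quadratic $f$ satisfies Assumption 5.1 for two different matrices $X^\star$ of rank $r$.*

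So the improvement of the denoising constant from $3$ to $2$ enlarges the set of problems that the iteration solves. By (iii), no algorithm can identify $X^\star$ over a larger range of $\gamma$. The proof is in Appendix D.

## 6 Conclusion and Limitations

We determined the sharp Schatten norm constant of the truncated SVD and showed that shrinkage lowers it to the optimal value $2$. For noise bounded in operator norm, the positive-part Efron–Morris rule is the only shrinker that is minimax in all unitarily invariant norms.

One case of the minimax problem in [14] remains open. When the noise is measured by $\|\Pi_r(Z)\|_{S_q}$ with $q<2$ and $r\ge2$, we only show that the best dimension-free constant lies in $[2,(2^q+1)^{1/q}]$. We also do not determine the exact price of an unknown noise level for $q<2$. Finally, our guarantees concern the worst case, and shrinkers designed for a known noise distribution can do better on that distribution.

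## References

[1] R. Bhatia. *Matrix Analysis*. Springer, 1997.

[2] P. Awasthi and O. Sheffet. Improved spectral-norm bounds for clustering. *APPROX-RANDOM*, 2012.

[3] R. A. Horn and C. R. Johnson. *Topics in Matrix Analysis*. Cambridge University Press, 1991.

[4] L. Breiman. Better subset regression using the nonnegative garrote. *Technometrics*, 1995.

[5] S. Chatterjee. Matrix estimation by universal singular value thresholding. *Annals of Statistics*, 2015.

[6] D. L. Donoho. De-noising by soft-thresholding. *IEEE Transactions on Information Theory*, 1995.

[7] B. Efron and C. Morris. Empirical Bayes on vector observations: An extension of Stein's method. *Biometrika*, 1972.

[8] M. Gavish and D. L. Donoho. Optimal shrinkage of singular values. *IEEE Transactions on Information Theory*, 2017.

[9] P. Jain, R. Meka and I. Dhillon. Guaranteed rank minimization via singular value projection. *NeurIPS*, 2010.

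[10] J. Josse and S. Sardy. Adaptive shrinkage of singular values. *Statistics and Computing*, 2016.

[11] V. Koltchinskii, K. Lounici and A. B. Tsybakov. Nuclear-norm penalization and optimal rates for noisy low-rank matrix completion. *Annals of Statistics*, 2011.

[12] J. Lee, H. Lyu and W. Yao. Exponentially convergent algorithms for supervised matrix factorization. *NeurIPS*, 2023.

[13] H. Liu and R. F. Barber. Between hard and soft thresholding: Optimal iterative thresholding algorithms. arXiv:1804.08841.

[14] Y. Luo, R. Han and A. R. Zhang. A Schatten-$q$ low-rank matrix perturbation analysis via perturbation projection error bound. *Linear Algebra and its Applications*, 2021.

[15] F. McSherry. Spectral partitioning of random graphs. *FOCS*, 2001.

[16] S. Oymak and B. Hassibi. Sharp MSE bounds for proximal denoising. *Foundations of Computational Mathematics*, 2016.

[17] A. A. Shabalin and A. B. Nobel. Reconstruction of a low-rank matrix in the presence of Gaussian noise. *Journal of Multivariate Analysis*, 2013.

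## Appendix A. Counting eigenvalues of the error

Let $g$ be the odd extension of $\mathrm{EM}_1$. That is, $g(x)=0$ for $|x|\le1$ and $g(x)=x-1/x$ for $|x|>1$. For a symmetric matrix $B$, we define $g(B)$ by applying $g$ to the eigenvalues.

The *positive index* of a quadratic form is the number of positive eigenvalues of its matrix. If a form is nonpositive on a subspace of codimension $k$, then its positive index is at most $k$.

**Theorem A.1.** *Let $A,B\in\mathbb R^{p\times p}$ be symmetric with $\|B-A\|_{\rm op}\le1$, and let $s\in(0,1)$. Then $g(B)-A+sI$ has at most $\operatorname{rank}(A)$ eigenvalues outside $[-1,1]$, counted with multiplicity.*

**Proof of Theorem A.1.** Put

$$
c=\frac{s^{-1}+s}{2},\qquad\kappa=\frac{s^{-1}-s}{2},\qquad Y=g(B)+sI.
$$

Then $c^2-\kappa^2=1$ and $s<1<c<1/s$.

We may assume that $c$ is an eigenvalue of neither $B$ nor $Y$. Indeed, both $c$ and $c-s=\kappa$ are strictly monotone in $s\in(0,1)$, so this excludes only finitely many $s$. If the conclusion failed at an excluded value, then by continuity of eigenvalues it would fail at all nearby values.

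**Step 1: Lifting the count to a quadratic form.** For a symmetric $X\in\mathbb R^{p\times p}$, define a form on $\mathbb R^p\times\mathbb R^p$ by

$$
Q_X(u,v)=u^T(X-cI)u+2\kappa\,u^Tv-v^T(X+cI)v. \tag{8}
$$

In an eigenbasis of $X$, the matrix of $Q_X$ is a direct sum of blocks

$$
\begin{bmatrix}x-c&\kappa\\ \kappa&-x-c\end{bmatrix},
$$

one for each eigenvalue $x$ of $X$. Such a block has trace $-2c<0$ and determinant $1-x^2$. It therefore has one positive eigenvalue if $|x|>1$ and none otherwise.

Hence the positive index of $Q_X$ equals the number of eigenvalues of $X$ outside $[-1,1]$. In particular, $Q_{B-A}\le0$ everywhere, and our goal is to bound the positive index of $Q_{Y-A}$.

**Step 2: Comparing the forms of $Y$ and $B$.** The matrices $B$ and $Y$ have a common orthonormal eigenbasis, with corresponding eigenvalues $b$ and $y=g(b)+s$. Apply Lemma A.2 below in each coordinate of this basis and sum the resulting inequalities. This gives a linear map $L:\mathbb R^p\times\mathbb R^p\to\mathbb R^p$ such that

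$$
Q_Y(u,v)\le Q_B\big(L(u,v),v\big)\qquad\text{for all }u,v. \tag{9}
$$

**Step 3: Cancelling the low-rank term.** By (8), for every symmetric $X$,

$$
Q_{X-A}(u,v)=Q_X(u,v)-u^TAu+v^TAv. \tag{10}
$$

The subspace

$$
\mathcal K=\{(u,v):A\,(u-L(u,v))=0\}
$$

has codimension at most $\operatorname{rank}(A)$. Fix $(u,v)\in\mathcal K$ and write $u'=L(u,v)$. Since $Au=Au'$ and $A$ is symmetric, we have $u^TAu=u^TAu'=u'^TAu'$. Combining this with (9) and (10),

$$
Q_{Y-A}(u,v)\le Q_B(u',v)-u'^TAu'+v^TAv=Q_{B-A}(u',v)\le0.
$$

So $Q_{Y-A}$ has positive index at most $\operatorname{rank}(A)$. The theorem follows from Step 1. ∎

It remains to prove the scalar comparison. For a real number $x$, we write $Q_x$ for the form (8) with $p=1$.

**Lemma A.2** (Scalar comparison). *Let $s,c,\kappa$ be as above. Let $b\in\mathbb R$ and $y=g(b)+s$, and suppose $b\ne c$ and $y\ne c$. Then there is a linear function $\ell:\mathbb R^2\to\mathbb R$ such that $Q_y(u,v)\le Q_b(\ell(u,v),v)$ for all $u,v\in\mathbb R$.*

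**Proof.** For $x\ne c$, completing the square gives

$$
Q_x(u,v)=(x-c)\Big(u+\frac{\kappa v}{x-c}\Big)^2+\psi(x)v^2,\qquad\psi(x)=\frac{1-x^2}{x-c}. \tag{11}
$$

Since $2c=s+1/s$,

$$
\psi'(x)=-\frac{(x-s)(x-1/s)}{(x-c)^2}.
$$

Thus $\psi$ decreases on $(-\infty,s]$, increases on $[s,c)$ and on $(c,1/s]$, and decreases on $[1/s,\infty)$.

We have $y=s$ if $|b|\le1$, and $y=b+(s-1/b)$ if $|b|>1$. Also, $g(b)\le0$ for $b\le1$ and $g(b)\ge0$ for $b\ge-1$. These facts give the following orderings:

- If $b\le s$, then $b\le y\le s$.
- If $s\le b\le1/s$, then $s\le y\le b$.
- If $b\ge1/s$, then $y\ge b$.

By the monotonicity of $\psi$, one of two cases occurs.

**Case 1: $b$ and $y$ lie on the same side of $c$, and $\psi(y)\le\psi(b)$.** Set

$$
\ell(u,v)=\sqrt{\frac{y-c}{b-c}}\Big(u+\frac{\kappa v}{y-c}\Big)-\frac{\kappa v}{b-c}.
$$

By (11), $Q_b(\ell(u,v),v)-Q_y(u,v)=(\psi(b)-\psi(y))v^2\ge0$.

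**Case 2: $y<c<b$.** Choose $K$ so large that $(b-c)K^2+\psi(b)\ge\psi(y)$, and set $\ell(u,v)=\big(K-\frac{\kappa}{b-c}\big)v$. By (11),

$$
Q_y(u,v)\le\psi(y)v^2\le\big((b-c)K^2+\psi(b)\big)v^2=Q_b(\ell(u,v),v).\qquad∎
$$

## Appendix B. Proof of Theorems 3.1 and 3.2

From here on, we use the standard facts collected in Lemma E.1.

**Proof of Theorem 3.1.** By scaling, we may assume $\lambda=1$.

**Step 1: Rank and operator norm.** Since $B-Z$ has rank at most $r$, we have $\sigma_{r+1}(B)\le\sigma_1(Z)\le1$. Hence $\operatorname{rank}(\hat A)\le r$ and $\operatorname{rank}(E)\le2r$.

Each nonzero singular value of $B-\hat A$ has the form $\min(\sigma,1/\sigma)\le1$. Since $E=Z-(B-\hat A)$, it follows that $\|E\|_{\rm op}\le2$.

**Step 2: The counting inequality.** For an $m\times n$ matrix $X$, let

$$
\widetilde X=\begin{bmatrix}0&X\\X^T&0\end{bmatrix}.
$$

A singular triple $(\sigma,u,v)$ of $X$ gives eigenvectors $(u,\pm v)$ of $\widetilde X$ with eigenvalues $\pm\sigma$. All remaining eigenvalues are zero. Since $g$ is odd, we obtain $g(\widetilde B)-\widetilde A=\widetilde E$. Moreover, $\operatorname{rank}(\widetilde A)\le2r$ and $\|\widetilde B-\widetilde A\|_{\rm op}\le1$.

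Fix $s\in(0,1)$. The eigenvalue $s+\sigma_i(E)$ of $\widetilde E+sI$ lies outside $[-1,1]$ exactly when $\sigma_i(E)>1-s$. The eigenvalue $s-\sigma_i(E)$ does so exactly when $\sigma_i(E)>1+s$. Theorem A.1 therefore gives (5).

**Step 3: Pairing the singular values.** Let $i\le r$ and $j=2r+1-i$, and suppose that $\sigma_i(E)+\sigma_j(E)>2$. Then $\sigma_i(E)>1$ because $i<j$, and $\sigma_j(E)>0$ by Step 1. So the nonempty interval $(1-\sigma_j(E),\,\sigma_i(E)-1)$ contains some $s\in(0,1)$.

For this $s$, the left side of (5) is at least $i+j=2r+1$, which is a contradiction. This proves (6).

**Step 4: Passing to norms.** Summing (6) over $i\le r$ gives $\|E\|_*\le2r$. Together with $\|E\|_{\rm op}\le2$, this shows that $\sum_{i\le k}\sigma_i(E)\le2\min(k,r)$ for every $k$. Thus $\sigma(E)\prec_w\sigma(2J_r)$, and Lemma E.1(c) completes the proof. ∎

**Proof of Theorem 3.2.** Again let $\lambda=1$. For (i) and (ii), fix the observation $B=J_d$ and let $X$ be the output of the estimator on it.

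For an orthogonal projector $P$ of rank $r$ on $\mathbb R^d$, let $A_P$ be $2P$ padded with zeros to size $m\times n$. Then $B-A_P$ is the padded orthogonal matrix $I-2P$, whose $d$ singular values all equal one. Hence every $A_P$ is an admissible signal for the same observation.

**(i)** The first $d$ columns of $X$ form a matrix whose kernel has dimension at least $d-r\ge r$. Choose the range of $P$ inside this kernel, and let $\bar P$ be $P$ padded to size $n\times n$. Then $(X-A_P)\bar P=-A_P$. By Lemma E.1(a) and (c), $N(X-A_P)\ge N(A_P)=2N(J_r)$.

**(ii)** Let $P$ project onto a uniformly random set of $r$ coordinates, and put $\pi=r/d\le1/2$. By Lemma E.1(d),

$$
\mathbb E\,\|X-A_P\|_{S_q}^q\ge\sum_{i=1}^d\phi(X_{ii}),\qquad\phi(x)=\pi|x-2|^q+(1-\pi)|x|^q.
$$

For $q=1$, we have $\phi(x)\ge2\pi$. For $q>1$, Hölder's inequality gives

$$
2\le|x-2|+|x|\le\phi(x)^{1/q}\Big(\pi^{-1/(q-1)}+(1-\pi)^{-1/(q-1)}\Big)^{(q-1)/q}.
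$$

In both cases $\phi(x)\ge\pi(2\alpha_q)^q$. The expectation is therefore at least $r(2\alpha_q)^q$, and some $P$ attains at least this value.

**(iii)** For $b\ge1$ and $t\in[0,1]$, extend (4) to

$$
B_0=\begin{bmatrix}b&0&0\\0&1/b&0\\0&0&t\end{bmatrix},\qquad A_0=\begin{bmatrix}b&1&0\\1&1/b&0\\0&0&0\end{bmatrix}.
$$

Let $B$ and $A$ be direct sums of $r$ copies of these matrices, padded with zeros. Then $\operatorname{rank}(A)=r$ and $\|B-A\|_{\rm op}=1$. By Lemma E.1(e),

$$
\frac1r\|h(B)-A\|_*\ge\sqrt{\big(h(b)-h(1/b)-b+1/b\big)^2+4}\;+\;|h(t)|. \tag{12}
$$

By hypothesis, the left side is at most $2$. This forces $h(t)=0$ for all $t\in[0,1]$, and then $h(b)=b-1/b$ for all $b\ge1$. ∎

The lower bounds in Remark 3.3 follow from (12), with $b\downarrow1$ for hard thresholding and $b\to\infty$ for soft thresholding.

## Appendix C. Proof of Theorems 4.1 and 4.2 and Proposition 4.3

Throughout this section, we write $z_i=\sigma_i(Z)$.

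**Proof of Theorem 4.1.** Write $\Pi_r(B)=PB$, where $P$ projects onto the span of $r$ leading left singular vectors of $B$. The error $E=PB-A$ has two decompositions:

$$
E=Z-(I-P)B=PZ-(I-P)A.
$$

We have $\sigma_i((I-P)B)=\sigma_{r+i}(B)\le z_i$. The first decomposition and Lemma E.1(b) then give

$$
\sum_{i\le r}\sigma_i(E)^q\le2^q\sum_{i\le r}z_i^q.
$$

In the second decomposition, $(I-P)A$ has rank at most $r$, so $\sigma_{r+i}(E)\le\sigma_i(PZ)$. The right side is at most $z_i$ for $i\le r$ and is zero for $i>r$. Hence

$$
\sum_{i>r}\sigma_i(E)^q\le\sum_{i\le r}z_i^q.
$$

Adding the two bounds proves the inequality.

For sharpness, take $A=\operatorname{diag}(0,2I_r)$ and $Z=\operatorname{diag}((1+\varepsilon)I_r,-I_r)$, padded with zeros. Then $E=\operatorname{diag}((1+\varepsilon)I_r,-2I_r)$, and we let $\varepsilon\downarrow0$. ∎

For Theorem 4.2, we first prove a bound that holds at any threshold.

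**Lemma C.1.** *Let $B=A+Z$ with $A$ arbitrary, and let $\tau\ge0$. Let $M=U\Sigma V^T$, where $U$ and $V$ have $k\ge0$ orthonormal columns and $\Sigma$ is diagonal and nonnegative. Let the columns of $U_\perp$ and $V_\perp$ be orthonormal bases of the complements, and put $W=U_\perp^TZV_\perp$. Then*

$$
\|\mathrm{ST}_\tau(B)-A\|_F^2\le\|M-A\|_F^2+2k\tau^2+\|U^TZ\|_F^2+\|ZV\|_F^2+\sum_j(\sigma_j(W)-\tau)_+^2 .
$$

**Proof.** Let $\hat A=\mathrm{ST}_\tau(B)$ and define

$$
\hat G=B-\hat A,\qquad G=\tau UV^T+U_\perp\big(W-\mathrm{ST}_\tau(W)\big)V_\perp^T.
$$

Both matrices have operator norm at most $\tau$. Moreover, $\langle\hat G,\hat A\rangle=\tau\|\hat A\|_*$ and $\langle G,M\rangle=\tau\|M\|_*$. Duality of the operator and nuclear norms then gives $\langle\hat G-G,\hat A-M\rangle\ge0$. Since $\hat A-A=Z-\hat G$,

$$
\begin{aligned}
\|\hat A-A\|_F^2+\|\hat A-M\|_F^2-\|M-A\|_F^2&=2\langle Z-\hat G,\hat A-M\rangle\\
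&\le2\langle Z-G,\hat A-M\rangle\\
&\le\|Z-G\|_F^2+\|\hat A-M\|_F^2.
\end{aligned}
$$

Thus $\|\hat A-A\|_F^2\le\|M-A\|_F^2+\|Z-G\|_F^2$. Expanding in blocks,

$$
\|Z-G\|_F^2=\|U^TZV-\tau I_k\|_F^2+\|U^TZV_\perp\|_F^2+\|U_\perp^TZV\|_F^2+\|\mathrm{ST}_\tau(W)\|_F^2.
$$

The first term is at most $2\|U^TZV\|_F^2+2k\tau^2$. Adding one copy of $\|U^TZV\|_F^2$ to each of the next two terms gives $\|U^TZ\|_F^2$ and $\|ZV\|_F^2$. ∎

**Proof of Theorem 4.2.**

**Step 1: A Frobenius bound for (i) and (ii).** Put $\theta=r^{-1}\sum_{i\le r}z_i^2$ in case (i), and $\theta=z_1^2$ in case (ii). By Lemma E.1(a), $\sigma_{2r}(B)\le z_r$ and $\sigma_{r+1}(B)\le z_1$. So in both cases

$$
\tau^2\le\theta,\qquad\sum_{i\le k}z_i^2\le k\theta\quad\text{for all }k\ge r. \tag{13}
$$

Apply Lemma C.1 with $M=A$ and $k=r$. Let $w$ be the number of singular values of $W$ that exceed $\tau$. Since $U_\perp^TA=0$, we have $W=U_\perp^TBV_\perp$ and thus $\sigma_j(W)\le\sigma_j(B)$. Hence $w\le2r$ in both cases.

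Let $V'$ be $V_\perp$ times the matrix of the top $w$ right singular vectors of $W$. The matrix $[V,V']$ has $r+w$ orthonormal columns. By Lemma E.1(b) and (13),

$$
\|ZV\|_F^2+\sum_{j\le w}\sigma_j(W)^2\le\|Z[V,V']\|_F^2\le(r+w)\theta,\qquad\|U^TZ\|_F^2\le r\theta.
$$

Also, $(\sigma-\tau)^2\le\sigma^2-\tau^2$ whenever $\sigma\ge\tau$. Therefore $E=\mathrm{ST}_\tau(B)-A$ satisfies

$$
\|E\|_F^2\le(2r+w)\theta+(2r-w)\tau^2\le4r\theta. \tag{14}
$$

This proves (ii), where the rank bound is immediate from the choice of $\tau$.

**Step 2: Schatten norms in (i).** We have $E=Z-(B-\mathrm{ST}_\tau(B))$, and the subtracted matrix has operator norm at most $\tau\le z_r$. For $k\le r$, Lemma E.1(b) gives

$$
\|\Pi_k(E)\|_F\le\|\Pi_k(Z)\|_F+\sqrt k\,\tau\le2\|\Pi_k(Z)\|_F.
$$

For $k>r$, (14) gives $\|\Pi_k(E)\|_F\le2\|\Pi_r(Z)\|_F$. Together these say that

$$
(\sigma_i(E)^2)_{i\ge1}\prec_w(4z_1^2,\dots,4z_r^2,0,0,\dots).
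$$

Lemma E.1(c) with exponent $q/2\ge1$ proves (i).

**Step 3: Proof of (iii).** Let $k=\#\{i:\sigma_i(A)>2\lambda\}$, and apply Lemma C.1 with $M=\Pi_k(A)$ and $\tau=\lambda$. The last sum vanishes, and each of $\|U^TZ\|_F^2$ and $\|ZV\|_F^2$ is at most $k\lambda^2$. The squared error is therefore at most $\sum_{i>k}\sigma_i(A)^2+4k\lambda^2$, which is the claimed value.

For equality, take $Z=\mathrm{ST}_\lambda(A)-A$, which has operator norm at most $\lambda$. Then $\mathrm{ST}_\lambda(A+Z)=\mathrm{ST}_{2\lambda}(A)$, so the error has singular values $\min\{\sigma_i(A),2\lambda\}$. ∎

**Proof of Proposition 4.3.** Let $B=\operatorname{diag}(4,2,2,1,1)$. Consider the set of matrices $X$ such that $\|X-A\|_*\le2\|B-A\|_{\rm op}$ for all $A$ of rank at most one. This set is convex, and it is invariant under conjugation by the signed permutation matrices that commute with $B$. If it is nonempty, averaging over this group produces a member of the form $X=\operatorname{diag}(x,y,y,z,z)$.

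First let $A$ equal $\begin{bmatrix}4&\sqrt8\\ \sqrt8&2\end{bmatrix}$ on coordinates $\{1,2\}$ and zero elsewhere. Then $\|B-A\|_{\rm op}=\sqrt8$, and Lemma E.1(e) gives

$$
\sqrt{(x-y-2)^2+32}+|y|+2|z|\le\sqrt{32}.
$$

Hence $y=z=0$ and $x=2$.

Next let $A$ equal $\begin{bmatrix}4&2\\2&1\end{bmatrix}$ on coordinates $\{1,4\}$ and zero elsewhere. Then $\|B-A\|_{\rm op}=2$, while $\|X-A\|_*\ge\sqrt{17}>4$. This is a contradiction. ∎

## Appendix D. Proof of Theorem 5.2

**(i)** Suppose that $\operatorname{rank}(X_t)\le r$ and $\|X_t-X^\star\|_*\le D_t$, as holds for $t=0$. By Assumption 5.1,

$$
\|X_t-\eta\nabla f(X_t)-X^\star\|_{\rm op}\le\gamma D_t+\nu=\lambda_t.
$$

Theorem 3.1 with $A=X^\star$ gives $\operatorname{rank}(X_{t+1})\le r$ and $\|X_{t+1}-X^\star\|_*\le2r\lambda_t=D_{t+1}$. Solving the recursion $D_{t+1}=2r\gamma D_t+2r\nu$ proves the bound.

**(ii)** Let $H=\operatorname{diag}(I_r,-I_r)$ and $X^\star=\operatorname{diag}(0,2I_r)$, and define

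$$
f(X)=\tfrac12\|X-X^\star\|_F^2-\tfrac\gamma2\langle H,X-X^\star\rangle^2.
$$

The Hessian of $f$ has eigenvalues $1$ and $1-2r\gamma$. We have

$$
X-\nabla f(X)=X^\star+\gamma\langle H,X-X^\star\rangle H.
$$

Since $\|H\|_{\rm op}=1$, Assumption 5.1 holds with $\eta=1$ and $\nu=0$.

Let $x=2r\gamma/(1-r\gamma)$, which lies in $(1,2)$ and satisfies $x=r\gamma(x+2)$. At $X=\operatorname{diag}(xI_r,0)$, the gradient step produces $\operatorname{diag}(xI_r,(2-x)I_r)$. Its unique rank-$r$ truncation is $X$, and $X\ne X^\star$.

**(iii)** For $\gamma=1/(2r)$, the same function $f$ is convex and invariant under translation by multiples of $H$. It is therefore unchanged when $X^\star$ is replaced by $X^\star+2H=\operatorname{diag}(2I_r,0)$, which also has rank $r$. ∎

## Appendix E. Auxiliary lemmas

**Lemma E.1.** *The following hold for real matrices of compatible sizes.*

**(a)** *If $\operatorname{rank}(X-Y)\le r$, then $\sigma_{r+i}(X)\le\sigma_i(Y)$ for all $i\ge1$. If $\|P\|_{\rm op}\le1$ and $\|P'\|_{\rm op}\le1$, then $\sigma_i(PXP')\le\sigma_i(X)$ for all $i\ge1$.*

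**(b)** *For $k\ge1$ and $1\le q\le\infty$, the function $X\mapsto\|\Pi_k(X)\|_{S_q}$ is a norm. If $V$ has $k$ orthonormal columns, then $\|XV\|_F\le\|\Pi_k(X)\|_F$.*

**(c)** *If $\sigma(X)\prec_w\sigma(Y)$, then $N(X)\le N(Y)$ for every unitarily invariant norm $N$. If $x\prec_wy$, then $\|x\|_{\ell_p}\le\|y\|_{\ell_p}$ for $1\le p\le\infty$.*

**(d)** *For $1\le q<\infty$, we have $\sum_i|X_{ii}|^q\le\|X\|_{S_q}^q$.*

**(e)** *The matrix $\begin{bmatrix}a&e\\e&a'\end{bmatrix}$ has nuclear norm at least $\sqrt{(a-a')^2+4e^2}$.*

**Proof.** Parts (a)–(d) are standard consequences of Weyl's inequalities and of Ky Fan's maximum principle and dominance theorem; see [1, Chapters II–IV] and [3, Chapter 3]. In (e), the stated quantity is the difference of the two eigenvalues, which is at most the sum of their absolute values. ∎
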